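\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Dim}{\operatorname{Dim}}
\newcommand{\CE}{\operatorname{CE}}

\title{A Davenport--Erd\H{o}s Theorem for Tight Sets\\ of Every Finite-State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Davenport--Erd\H{o}s theorem produces sequences of finite-state dimension 1 by concatenating polynomial values. Clanin and Rayman asked for a theorem about finite-state dimension of which it is the dimension-1 case, and for an extension to pseudo-polynomials. We prove such a theorem. Call $A\subseteq\N$ \emph{tight} of dimension $s$ if both its lower zeta-dimension and the finite-state strong dimension of its Copeland--Erd\H{o}s sequence, in some base, equal $s$. We show that concatenating the integer parts of the values of a positive nonconstant real polynomial along such a set gives, in every base, a sequence of finite-state dimension at least $s$. For a pseudo-polynomial of non-integer degree $c$, the bound is the proportion of $[0,c]$ covered by the intervals $[k(1-s),k]$, $k\geq1$. These bounds are attained for every $s$ and every rational degree. The case $s=1$ contains the normality theorems of Copeland--Erd\H{o}s, Davenport--Erd\H{o}s and Nakai--Shiokawa. We also obtain normality in every base when the degree is not 1 and $A$ has full dimension in a substring-closed language of positive entropy. For the polynomial $x^2$ we remove the assumption of tightness.
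\end{abstract}

\section{Introduction}

A sequence over $\{0,\dots,b-1\}$ is normal if each string of length $l$ occurs in it with limiting frequency $b^{-l}$. Since Champernowne \cite{champernowne}, the standard way to write down such a sequence has been concatenation. For $A=\{n_1<n_2<\cdots\}$, let $\CE_b(A)$ be the concatenation of the base-$b$ expressions of the $n_i$, and let $\CE_b(f(A))$ be that of the integers $\lfloor f(n_i)\rfloor$. Copeland and Erd\H{o}s \cite{copeland} proved that $\CE_b(A)$ is normal when $A$ has $X^{1-o(1)}$ elements up to $X$. Davenport and Erd\H{o}s \cite{davenport} proved that $\CE_{10}(f(\N))$ is normal for each nonconstant polynomial $f$ that maps $\N$ into $\N$. Nakai and Shiokawa \cite{nakai1,nakai2} allowed real coefficients and real exponents, and versions along the primes appear in \cite{nakai3,madritsch}.

Finite-state dimension \cite{dai} assigns to a sequence $S$ two numbers $0\leq\dim_{FS}(S)\leq\Dim_{FS}(S)\leq1$, and $S$ is normal exactly when $\dim_{FS}(S)=1$ \cite{bourke,schnorr}. Lutz's Normality/Dimension Thesis predicts that theorems about normality extend to all dimensions. For Wall's theorem this was confirmed in \cite{doty}. For the Copeland--Erd\H{o}s theorem it was confirmed by Gu, Lutz and Moser \cite{gu}, who proved
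\begin{equation}\label{glm}
\dim_{FS}(\CE_b(A))\geq\dim_\zeta(A),\qquad \Dim_{FS}(\CE_b(A))\geq\Dim_\zeta(A).
\end{equation}
Here the zeta-dimensions $\dim_\zeta(A)$ and $\Dim_\zeta(A)$ are the lower and upper growth exponents of $A$.

Clanin and Rayman \cite{clanin} began the corresponding study of the Davenport--Erd\H{o}s theorem, and showed that the obvious extension fails: $\CE_b(A)$ can be normal while the concatenation of the $d$th powers of the elements of $A$ has dimension less than 1. They also observed that a polynomial of degree $d$ divides zeta-dimension by $d$. Applying \eqref{glm} to $f(A)$ therefore gives only the lower bound $\dim_\zeta(A)/d$, which does not recover the theorem even for $A=\N$. They left open what the right extension is, and what happens for pseudo-polynomials.

We find an extension for the sets at which \eqref{glm} is sharp. Call $A$ \emph{tight of dimension $s$} if, in some base, all four numbers in \eqref{glm} equal $s$. The tight sets of dimension 1 are exactly the sets of Copeland and Erd\H{o}s. Examples of smaller dimension are the integers with restricted digits and the primes with no decimal digit 7. We prove (Corollary~\ref{main}) that for such a set, for every base $b$, and for every positive pseudo-polynomial $f$ of degree $c>0$,
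\[
\dim_{FS}(\CE_b(f(A)))\geq\Phi_c(s),
\]
where, with $|\cdot|$ denoting Lebesgue measure,
\begin{equation}\label{phi}
\Phi_c(s)=\begin{cases}s&\text{if $c$ is an integer,}\\[1mm]
\dfrac1c\,\Big|[0,c]\cap\displaystyle\bigcup_{k\geq1}[k(1-s),k]\Big|&\text{otherwise.}\end{cases}
\end{equation}
In particular, no such polynomial, whatever its degree and coefficients, lowers the finite-state dimension of a tight set. A fractional power can lower it, or can be forced to raise it. For example, $\Phi_{3/2}(s)$ equals $2s/3$ on $[0,\frac14]$, equals $2s-\frac13$ on $[\frac14,\frac12]$, and equals $(2s+1)/3$ on $[\frac12,1]$. For every $s$ and every rational $c$, some tight set attains the bound with $f(x)=x^c$ (Proposition~\ref{sharp}).

These bounds follow from a statement about individual integers (Theorem~\ref{counting}). At most $X^{s+o(1)}$ integers $n\leq X$ have digit entropy at most $s$. We show that for all but $X^{s-\delta}$ of them, $f(n)$ has digit entropy at least $\Phi_c(s)-\epsilon$. The same method shows that if $A$ has full dimension in a substring-closed language of positive entropy and $c\neq1$, then $\CE_b(f(A))$ is normal for every $b$ (Theorem~\ref{normal}). For $f(x)=x^2$ we prove the bound $\dim_\zeta(A)$ for every set $A$. We do not know whether tightness can be dropped for all polynomials.

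The case $s=1$ is within reach of classical estimates for Weyl sums, but these say nothing about sets of small dimension. We instead cover the integers of low entropy by products of trees. We show that the digits of $f(n)$ are nearly uniform at each depth that is, in many ways, a sum of depths at which the trees branch. The two cases of \eqref{phi} then come from two sumset inequalities. A $d$-fold sumset is at least $d$ times as large as the set, and among open subsets of $[0,1]$ of measure $s$, the interval $(1-s,1)$ generates the smallest additive semigroup. The second fact is in the line of work of Dixmier \cite{dixmier} and Lev \cite{lev} on the Frobenius problem.

Several earlier works are close to our analytic step. Its bilinear case is a variant of the fractal uncertainty principle of Dyatlov and Jin \cite{dyatlov} for regular sets, and uses their gain from a $2\times2$ matrix at each scale. Green \cite{green} proved a Weyl inequality for powers of integers with two permitted coprime digits, which is stronger than our estimate in that setting; we use the same Cauchy--Schwarz decoupling. Manai \cite{manai} related the Fourier decay of polynomials in a real number with independent digits to sums of digit positions, and Hochman and Shmerkin \cite{hochman} proved normality for nonlinear images of typical points of self-similar measures. The trees needed here need not be regular or self-similar, and their digits need not be independent.

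Section 2 fixes notation. Section 3 proves the exponential sum estimate, and Section 4 converts it into a bound on entropy. Section 5 contains the main theorems and their sharpness. Sections 6 and 7 treat restricted digits and squares.

\section{Preliminaries}

Let $\N=\{1,2,\dots\}$ and $\Sigma_b=\{0,\dots,b-1\}$, and let $\sigma_b(n)$ be the base-$b$ expression of $n$. The letters $a,b\geq2$ denote bases, and $A\subseteq\N$ is always infinite. We write $e(x)=e^{2\pi ix}$ and use $\E$ for averages. A function is \emph{1-bounded} if its modulus is at most 1. With $A_X=A\cap[1,X]$,
\[
\dim_\zeta(A)=\liminf_{X\to\infty}\frac{\log|A_X|}{\log X},\qquad
\Dim_\zeta(A)=\limsup_{X\to\infty}\frac{\log|A_X|}{\log X}.
\]

\begin{definition}[\cite{bourke,kozachinskiy}]
For $x\in\Sigma_b^*$ and $w\in\Sigma_b^l$, let $P(w,x)$ be the proportion of the $|x|-l+1$ windows of length $l$ in $x$ that equal $w$. Put
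\[
H_l(x)=-\frac1l\sum_{w\in\Sigma_b^l}P(w,x)\log_bP(w,x),
\]
with $H_l(x)=0$ if $|x|<l$. For $S\in\Sigma_b^\infty$,
\[
\dim_{FS}(S)=\inf_l\liminf_{n\to\infty}H_l(S[0\dots n]),\quad
\Dim_{FS}(S)=\inf_l\limsup_{n\to\infty}H_l(S[0\dots n]).
\]
For real $y\geq0$ we write $H_l^b(y)=H_l(\sigma_b(\lfloor y\rfloor))$.
\end{definition}

\begin{definition}
A set $A$ is tight of dimension $s$ in base $a$ if
\[\dim_\zeta(A)=\Dim_{FS}(\CE_a(A))=s.\]
\end{definition}

A \emph{pseudo-polynomial of degree $c$} is a function
\[
f(x)=\kappa x^c+\kappa_1x^{c_1}+\dots+\kappa_jx^{c_j},\qquad c>c_1>\dots>c_j\geq0,
\]
with real coefficients and $c,\kappa>0$, which we require to be positive on $[1,\infty)$. The function $\Phi_c$ is continuous and nondecreasing, with $\Phi_c(0)=0$ and $\Phi_c(1)=1$. Up to endpoints, the union in \eqref{phi} meets $[k-1,k]$ in $[k-\min\{1,ks\},k]$. So for non-integer $c$ and $r=\lceil c\rceil$,
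\begin{equation}\label{phi2}
c\,\Phi_c(s)=\sum_{k=1}^{r-1}\min\{1,ks\}+\max\big\{0,\ \min\{1,rs\}-(r-c)\big\}.
\end{equation}

Adding or removing $o(|x|)$ symbols at one end of $x$ changes $H_l(x)$ by $o(1)$. We use this without comment, along with the following standard facts.

\begin{proposition}\label{entropy}
Fix $b$ and $l$.
\begin{enumerate}[(a)]
\item If $x=x_1\cdots x_k$, then $|x|H_l(x)\geq\sum_i|x_i|H_l(x_i)-kl$.
\item At most $C(n+1)^Cb^{sn}$ strings $x\in\Sigma_b^n$ have $H_l(x)\leq s$, where $C=C(b,l)$.
\item If a proportion at least $1-s$ of the windows of length $l$ in $x$ belong to a set of $D$ strings, then $H_l(x)\leq s+l^{-1}\log_b(2D)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), group the windows according to the $x_i$ that contains them, if any, and use concavity of entropy.

For (b), assume $n\geq2l$ and group the windows by their starting position modulo $l$. By concavity, one group has empirical entropy at most $sl$. Its windows are disjoint and cover all but at most $2l$ symbols. There are at most $(n+1)^{b^l}$ empirical distributions for this group, and each one of entropy at most $sl$ arises from at most $b^{sn}$ sequences of windows.

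For (c), condition on whether the window belongs to the given set.
\end{proof}

The next proposition passes from individual integers to concatenations.

\begin{proposition}\label{average}
Let $f$ be a pseudo-polynomial, and let $T_X$ be the prefix of $\CE_b(f(A))$ produced by $A_X$. Choose $n\in A_X$ with probability proportional to $\log n$, and let $X\to\infty$.
\begin{enumerate}[(a)]
\item $H_l(T_X)\geq\E\,H_l^b(f(n))-o(1)$.
\item If $|A_X|\geq X^{\alpha-o(1)}$ and $\eta>0$ is fixed, then a set of at most $X^{\alpha-\eta}$ integers has probability $o(1)$.
\item If $\dim_\zeta(A)>0$, then $\dim_{FS}(\CE_b(f(A)))=\inf_l\liminf_XH_l(T_X)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The total weight $\sum_{n\in A_X}\log n$ is at least $\log(|A_X|!)$, so its ratio to $|A_X|$ tends to infinity. This gives (b). Since $\sigma_b(\lfloor f(n)\rfloor)$ has length $c\log_bn+O(1)$, it also gives (a), by Proposition~\ref{entropy}(a). For (c), every prefix is some $T_X$ followed by $O(\log X)=o(|T_X|)$ symbols.
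\end{proof}

\section{Exponential Sums over Trees}

Fix an integer $Q\geq4$. We regard an integer in $[0,Q^K)$ as a string of $K$ digits in base $Q$. The digit at \emph{level} $t$ is the coefficient of $Q^t$.

\begin{definition}
A nonempty set $T\subseteq[0,Q^K)\cap\Z$ is a uniform tree if there are $\beta_0,\dots,\beta_{K-1}\in\{1,2,4,\dots\}$ with the following property. For each $x\in T$ and each $t$, exactly $\beta_t$ digits occur at level $t$ among the elements of $T$ that agree with $x$ above level $t$. Level $t$ is active if $\beta_t\geq4$.
\end{definition}

Thus $|T|=\prod_t\beta_t$. Uniform trees are found by a familiar pigeonhole argument; see for example \cite{bourgain}.

\begin{lemma}\label{uniform}
Every nonempty $S\subseteq[0,Q^K)\cap\Z$ contains a uniform tree with at least $(2+2\log_2Q)^{-K}|S|$ elements.
\end{lemma}
\begin{proof}
Treat the levels $t=0,1,\dots$ in turn. A node is a choice of the digits above level $t$, and its children are its extensions to level $t$. By the earlier steps, all surviving children contain equally many elements. Delete at most half of the children of each node so that their number becomes a power of two. At most $1+\log_2Q$ powers occur. Keep the nodes having the power that accounts for the most elements. These deletions preserve uniformity at the lower levels.
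\end{proof}

For a finite set $G$ of levels, a \emph{binary $G$-tree} is a set of integers $\{x(\omega):\omega\in\{0,1\}^G\}$ such that
\[
Q^t\leq|x(\omega)-x(\omega')|\leq Q^{t+1}
\]
whenever $t$ is the highest level at which $\omega$ and $\omega'$ differ.

\begin{lemma}\label{binary}
If $G$ is any set of active levels of a uniform tree $T$, then $T$ can be partitioned into binary $G$-trees.
\end{lemma}
\begin{proof}
Label the children of each node in increasing order. This identifies $T$ with $\prod_t\{0,\dots,\beta_t-1\}$. For $t\in G$, write the label as $i_t+\omega_t\beta_t/2$, with $0\leq i_t<\beta_t/2$ and $\omega_t\in\{0,1\}$. Fix all the $i_t$ and all labels outside $G$. If $t$ is the highest level at which $\omega$ and $\omega'$ differ, the corresponding integers agree above level $t$, and their digits at level $t$ differ by at least $\beta_t/2\geq2$.
\end{proof}

We first bound a bilinear sum over two trees whose levels are paired. The mechanism is that of \cite{dyatlov}.

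\begin{lemma}\label{bilinear}
Let $\lambda>0$, and let $D\in\N$ satisfy $2\pi\cdot 4^{-D}\leq\lambda^2/2$. Suppose that distinct elements of $G$ differ by at least $D$, that $B$ is a binary $G$-tree, that $B'$ is a binary $(j-G)$-tree, and that $\lambda\leq|\theta|Q^j\leq\frac12Q^{-2}$. Then for all 1-bounded $u$ and $v$,
\[
\big|\E_{x\in B,\,y\in B'}\,e(\theta xy)u(x)v(y)\big|\leq \exp(-\lambda^2|G|/2).
\]
\end{lemma}
\begin{proof}
Write $G=\{t_1>\dots>t_n\}$. Let $\omega_i$ be the bit of $x$ at level $t_i$, and let $\nu_i$ be the bit of $y$ at level $j-t_i$. Translating the trees only changes $u$ and $v$, so assume $x(0)=y(0)=0$. Then $x=\sum_ix_i$ and $y=\sum_iy_i$, where
\begin{align*}
x_i&=x(\omega_1,\dots,\omega_i,0,\dots,0)-x(\omega_1,\dots,\omega_{i-1},0,\dots,0),\\
y_i&=y(0,\dots,0,\nu_i,\dots,\nu_n)-y(0,\dots,0,\nu_{i+1},\dots,\nu_n).
\end{align*}
We have $x_i=0$ if $\omega_i=0$, and $Q^{t_i}\leq|x_i|\leq Q^{t_i+1}$ otherwise. The same holds for $y_i$, with $\nu_i$ and $j-t_i$.

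For $i>k$ we have $|\theta|\,\|x_i\|_\infty\|y_k\|_\infty\leq\frac12Q^{-D(i-k)}$, and these bounds sum to at most $4^{-D}n$. Expanding the exponential series writes $e(\theta\sum_{i>k}x_iy_k)$ as a linear combination of products $u'(\omega)v'(\nu)$ of 1-bounded functions. The moduli of the coefficients sum to at most $\exp(2\pi4^{-D}n)\leq\exp(\lambda^2n/2)$. It therefore suffices to prove, for all 1-bounded $u$ and $v$, that
\begin{equation}\label{triangular}
\Big|\E_{\omega,\nu}\,e\Big(\theta\sum_{i\leq k}x_iy_k\Big)u(\omega)v(\nu)\Big|\leq\exp(-\lambda^2n).
\end{equation}

Put $F_0=v$, and define a function $F_k$ of $(\omega_1,\dots,\omega_k,\nu_{k+1},\dots,\nu_n)$ by
\[
F_k=\E_{\nu_k}\,e\big(\theta(x_1+\dots+x_k)y_k\big)F_{k-1}.
\]
The average in \eqref{triangular} is $\E_\omega uF_n$. Fix $\omega_1,\dots,\omega_{k-1}$ and $\nu_{k+1},\dots,\nu_n$. The two values of $F_k$ are obtained from the two values of $F_{k-1}$ by a diagonal unitary matrix followed by
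\[
\frac12\begin{pmatrix}1&1\\1&e(\phi)\end{pmatrix},
\]
where $\phi$ is the value of $\theta x_ky_k$ at $\omega_k=\nu_k=1$. Since $\lambda\leq|\phi|\leq\frac12$, this matrix has operator norm $\cos(\pi\phi/2)\leq\exp(-\lambda^2)$. Hence $\|F_k\|_2\leq\exp(-\lambda^2)\|F_{k-1}\|_2$ for the uniform measure on $\{0,1\}^n$, and \eqref{triangular} follows.
\end{proof}

Lemma~\ref{binary} lets us prescribe the possible sizes of a difference of two elements before applying the Cauchy--Schwarz inequality. This gives an estimate with any number of factors and no regularity assumption.

\begin{proposition}\label{multilinear}
For $k\geq2$ and $\lambda,\tau>0$ there is $\gamma>0$ with the following property. Let $T_1,\dots,T_k\subseteq[0,Q^K)$ be uniform trees. Suppose that $j$ has at least $\tau K^{k-1}$ representations $t_1+\dots+t_k$ with $t_i$ active in $T_i$, and that $\lambda\leq|\theta|Q^j\leq\frac12Q^{-k}$. Then
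\[
\big|\E_{x_1\in T_1,\dots,x_k\in T_k}\,e(\theta x_1\cdots x_k)\,u_1\cdots u_k\big|\leq2\exp(-\gamma K)
\]
whenever each $u_i$ is a 1-bounded function of the variables other than $x_i$.
\end{proposition}
\begin{proof}
Let $k=2$, and take $D$ as in Lemma~\ref{bilinear}. Some residue class modulo $D$ contains a set $G$ of at least $\tau K/D$ values of $t_1$ that occur in representations of $j$. Partition $T_1$ into binary $G$-trees and $T_2$ into binary $(j-G)$-trees, and apply Lemma~\ref{bilinear}.

For $k\geq3$ we use induction. Let $G$ be the set of active levels $t$ of $T_k$ for which $j-t$ has at least $\frac\tau2K^{k-2}$ representations by active levels of $T_1,\dots,T_{k-1}$. No integer has more than $K^{k-2}$ such representations, so $|G|\geq\tau K/2$. By Lemma~\ref{binary}, it suffices to bound the average with $T_k$ replaced by a binary $G$-tree $B$. By Cauchy--Schwarz in $x_1,\dots,x_{k-1}$, its squared modulus is at most
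\[
\E_{x,x'\in B}\big|\E_{x_1,\dots,x_{k-1}}e\big(\theta(x-x')x_1\cdots x_{k-1}\big)u_1'\cdots u_{k-1}'\big|,
\]
where $u_i'=u_i|_{x_k=x}\,\overline{u_i|_{x_k=x'}}$. If $x\neq x'$, then $Q^t\leq|x-x'|\leq Q^{t+1}$ for some $t\in G$, and so
\[
\lambda\leq|\theta(x-x')|\,Q^{j-t}\leq\tfrac12Q^{-(k-1)}.
\]
The induction hypothesis applies with $j-t$ and $\tau/2$, giving a constant $\gamma'$. The squared modulus is thus at most $2^{-\tau K/2}+2\exp(-\gamma'K)$.
\end{proof}

\section{Pseudo-Polynomials on Products of Trees}

For a bounded finite union of intervals $E$, define the set of popular $k$-fold sums by
\[
\cP_k(E,\tau)=\{z\in\R:1_E^{*k}(z)\geq\tau\},
\]
where $1_E^{*k}$ is the $k$-fold convolution of the indicator function of $E$.

\begin{lemma}\label{sums}\footnote{This lemma is proved in the appendix.}
For each integer $r\geq2$ and each $0<\epsilon<1$ there are an integer $k_0\geq r$ and $0<\tau\leq1$ such that, for every finite union of intervals $E\subseteq[0,1]$ and $2\leq k\leq r$,
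\begin{enumerate}[(a)]
\item $|\cP_k(E,\tau)|\geq k|E|-\epsilon$;
\item $\big|[k-1,k]\cap\bigcup_{i=2}^{k_0}\cP_i(E,\tau)\big|\geq\min\{1,k|E|\}-\epsilon$.
\end{enumerate}
\end{lemma}

Throughout this section $f$ is a pseudo-polynomial of degree $c\neq1$ with leading coefficient $\kappa$, and $0<\epsilon<1$. Put $r=\max\{2,\lceil c\rceil\}$, take $k_0$ and $\tau$ from Lemma~\ref{sums}, and choose integers $m$ and $Q$ with
\begin{equation}\label{parameters}
m=\big\lceil\max\{2k_0^3/\tau,\ (k_0+1)/\epsilon\}\big\rceil,\qquad Q^\epsilon\geq\max\{8,\ 2+2\log_2Q\}.
\end{equation}
For $K\geq m$ put
\[
M=mK,\qquad N=Q^M,\qquad J_K=[Q^{-m}N,N)\cap\Z.
\]
Asymptotic notation refers to $K\to\infty$. It may depend on all the fixed data, including $f$, the bases and the window lengths, but never on the sets of integers under consideration. The constant in $O_c(\epsilon)$ depends only on $c$.

A \emph{box} is a subset of $J_K$ of the form
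\[
\Pi=\Big\{\sum_{i=0}^{m-1}x_iQ^{iK}:x_i\in\Pi_i\Big\},\qquad\Pi_i\subseteq[0,Q^K)\cap\Z.
\]
We call $x_i$ the $i$th \emph{block}. Membership in $J_K$ is the condition $x_{m-1}\geq Q^{K-m}$ on the top block. The box is \emph{uniform} if each $\Pi_i$ is a uniform tree. In that case level $iK+t$ is active if $t$ is active in $\Pi_i$. We discard the top $k_0+1$ blocks and record the depths of the other active levels:
\[
E(\Pi)=\bigcup\Big\{\Big[1-\frac{t+1}M,\ 1-\frac tM\Big]:\ t\text{ active},\ t<(m-k_0-1)K\Big\}.
\]
By \eqref{parameters}, $|E(\Pi)|$ is at least the proportion of active levels minus $\epsilon$.

Call $k$ \emph{admissible} if $2\leq k\leq k_0$ and $c(c-1)\cdots(c-k+1)\neq0$. The number $r$ is admissible, and if $c$ is not an integer then so is every $k$ in this range. Put
\[
\cP(\Pi)=\bigcup_{k\text{ admissible}}\cP_k(E(\Pi),\tau).
\]

\begin{lemma}\label{fourier}
There are $C_0,\gamma>0$, depending only on $c$, $\epsilon$ and $Q$, such that the following holds for large $K$. If $\Pi$ is a uniform box, $z\in\cP(\Pi)$, and $\xi\in\R$ satisfies
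\[
Q^{-C_0-2}\leq\kappa|\xi|N^{c-z}\leq Q^{-C_0+2},
\]
then $|\E_{n\in\Pi}\,e(\xi f(n))|\leq N^{-\gamma}$.
\end{lemma}
\begin{proof}
Choose an admissible $k$ with $z\in\cP_k(E(\Pi),\tau)$. Expand $1_{E(\Pi)}^{*k}(z)$ as a sum over $k$-tuples of the retained active levels. Each tuple contributes at most $M^{1-k}$, and contributes nothing unless its sum $j$ satisfies $0<(k-z)M-j<k$. Hence some such $j$ has at least $\tau M^{k-1}/k$ representations.

At most $\binom k2KM^{k-2}\leq\tau M^{k-1}/(2k)$ of these use two levels from the same block. So there are distinct blocks $i_1,\dots,i_k$, all below the top $k_0+1$, such that $j'=j-K(i_1+\dots+i_k)$ has at least $\tau K^{k-1}/(2km)$ representations by active levels of $\Pi_{i_1},\dots,\Pi_{i_k}$.

Fix all other blocks, and write $n=n_0+n_1+\dots+n_k$ with $n_\ell=x_{i_\ell}Q^{i_\ell K}$ for $\ell\geq1$. Then $n_0\in J_K$, and $n_\ell<NQ^{-(k_0+1)K}$ for $\ell\geq1$. Since $k$ is admissible,
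\[
f^{(k)}(x)\sim\kappa\,c(c-1)\cdots(c-k+1)x^{c-k},\qquad f^{(k+1)}(x)=O(x^{c-k-1}).
\]
Consequently
\begin{align}
\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}f\Big(n_0+\sum_{\ell\in S}n_\ell\Big)
&=n_1\cdots n_k\int_{[0,1]^k}f^{(k)}\Big(n_0+\sum_{\ell=1}^k v_\ell n_\ell\Big)dv\nonumber\\
&=n_1\cdots n_kf^{(k)}(n_0)\big(1+O(Q^{-(k_0+1)K})\big).\label{difference}
\end{align}

Put $\theta=\xi f^{(k)}(n_0)Q^{K(i_1+\dots+i_k)}$. For large $K$, the ratio of
\[
|\theta|Q^{j'}=|\xi f^{(k)}(n_0)|\,Q^j
\]
to $\kappa|\xi|N^{c-z}$ lies between positive constants depending only on $c$, $\epsilon$ and $Q$. We can therefore choose $C_0$, and then $\lambda>0$, so that $\lambda\leq|\theta|Q^{j'}\leq\frac12Q^{-k}$ for every admissible $k$.

In particular $|\theta x_{i_1}\cdots x_{i_k}|\leq Q^{k_0K}$. By \eqref{difference}, $\xi f(n)$ equals $\theta x_{i_1}\cdots x_{i_k}+O(Q^{-K})$ plus terms that each omit one of the $k$ variables. Proposition~\ref{multilinear} bounds the average over these variables by $2\exp(-\gamma'K)+O(Q^{-K})$, with $\gamma'>0$ depending only on $c$, $\epsilon$ and $Q$. Averaging over the other blocks proves the lemma.
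\end{proof}

We now turn to digits in base $b$. For an integer $p\geq0$, the coefficient of $b^p$ in $\lfloor f(n)\rfloor$ has \emph{position} $p$ and \emph{depth} $c-p/\log_bN$. For an interval $Z\subseteq[0,c]$, let $W_Z(n)$ be the string of digits whose depths lie in $Z$, with leading zeros allowed. Its length is $|Z|\log_bN+O(1)$. For $n\in J_K$, the strings $W_{[0,c]}(n)$ and $\sigma_b(\lfloor f(n)\rfloor)$ differ only by $O(1)$ symbols at the left end.

\begin{proposition}\label{box}
There is $\delta_0>0$, depending only on $c$, $\epsilon$ and $Q$, such that the following holds for each $b$ and $l$ and all large $K$. In any box $\Pi$, all but at most $N^{-\delta_0}|\Pi|$ elements $n$ lie in a uniform box $\Pi'\subseteq\Pi$ for which $|\Pi'|\geq N^{-2\epsilon}|\Pi|$ and
\begin{equation}\label{digits}
|Z|\,H_l(W_Z(n))\geq|\cP(\Pi')\cap Z|-3c\epsilon.
\end{equation}
This holds for $Z=[0,c]$ and, if $c>1$, also for $Z=(1,c]$.
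\end{proposition}
\begin{proof}
Use Lemma~\ref{uniform} to remove uniform trees from each $\Pi_i$ until fewer than $Q^{-\epsilon K}|\Pi_i|$ elements remain. Each tree has at least $Q^{-2\epsilon K}|\Pi_i|$ elements. This partitions all but $mN^{-\epsilon/m}|\Pi|$ elements of $\Pi$ into uniform boxes of the required size. Fix one such box $\Pi'$, write $\cP=\cP(\Pi')$, and choose $n\in\Pi'$ uniformly.

Divide $Z$ into $\lceil2|Z|/\gamma\rceil$ intervals of equal length, and let $Y$ be one of them. The string $W_Y(n)$ consists of the first $w$ digits of the fractional part of $b^{-p}f(n)$, where $b^w\asymp N^{|Y|}$ and $b^p\asymp N^{c-\inf Y}$. Put
\[
\Delta=\log_Q(\kappa b^{-p}N^c)+C_0=M\inf Y+O(1).
\]
Let $G$ be the set of integers $t\geq0$ such that $Q^{t+1}\leq b^w$ and $[\frac{t+\Delta}M,\frac{t+\Delta+1}M]$ meets $\cP$. Then
\[
|G|\geq M|\cP\cap Y|-O(1),\qquad Q^{|G|}\leq b^w=O(N^{\gamma/2}).
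\]
Lemma~\ref{fourier} applies to every $\xi$ with $Q^{t-1}\leq|\xi|b^p\leq Q^{t+1}$ for some $t\in G$.

Let $q=\lfloor Q/2\rfloor$, and consider the Fej\'er kernel
\[
F(x)=\frac1q\Big(\frac{\sin\pi qx}{\sin\pi x}\Big)^2=\sum_{|i|<q}\Big(1-\frac{|i|}q\Big)e(ix).
\]
It is nonnegative, and $F(x)\geq4q/\pi^2\geq Q/8$ when $x$ is within $1/Q$ of an integer. Given a string $W\in\Sigma_b^w$, let $u$ be the real number $0.W$. Then
\[
\Pr[W_Y(n)=W]\leq(8/Q)^{|G|}\ \E_n\prod_{t\in G}F\big(Q^t(b^{-p}f(n)-u)\big).
\]
Expand the product. Its frequencies are $\xi=b^{-p}\sum_{t\in G}i_tQ^t$ with $|i_t|<q$, and the term with all $i_t=0$ equals 1. In any other term, $\frac12Q^t\leq|\xi|b^p\leq Q^{t+1}$ for the largest $t$ with $i_t\neq0$. The expectation is therefore at most $1+Q^{|G|}N^{-\gamma}\leq2$. Since $8\leq Q^\epsilon$, we obtain
\[
\Pr[W_Y(n)=W]=O\big(N^{-|\cP\cap Y|+\epsilon|Y|}\big).
\]

By Proposition~\ref{entropy}(b), the event $|Y|H_l(W_Y(n))\leq|\cP\cap Y|-2\epsilon|Y|$ has probability at most $N^{-\epsilon|Y|+o(1)}$. If this event fails for every $Y$, then \eqref{digits} follows from Proposition~\ref{entropy}(a). The number and lengths of the intervals $Y$ depend only on $c$ and $\gamma$, which completes the proof.
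\end{proof}

\section{The Davenport--Erd\H{o}s Theorem in Every Dimension}

Davenport and Erd\H{o}s also proved that almost all individual values of their polynomials have nearly normal digits \cite[Theorem 2]{davenport}. The case $s=1$ of the next theorem is that statement with a power saving.

\begin{theorem}\label{counting}
For every base $a$ and all $c,\epsilon>0$ there is $\delta>0$ with the following property. Let $f$ be a pseudo-polynomial of degree $c$, let $b\geq2$, let $l,l'\in\N$, and let $s\in[0,1]$. Then for all large $X$,
\[
\big|\{n\leq X:\ H_l^a(n)\leq s\ \text{ and }\ H_{l'}^b(f(n))<\Phi_c(s)-\epsilon\}\big|\leq X^{s-\delta}.
\]
\end{theorem}
\begin{proof}
The set is empty unless $\Phi_c(s)>\epsilon$, so we may assume that $s$ is bounded below by a positive number depending on $c$ and $\epsilon$. After decreasing $\delta$, it then suffices to obtain the bound $N^{s-\delta+o(1)}$ on each interval $[N/C,N)$ of a geometric sequence of intervals.

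Suppose first that $c\leq1$. Here a direct count, as in \cite{copeland,szusz}, is enough. Each value $\lfloor f(n)\rfloor$ is taken $O(N^{1-c})$ times on $[N/2,N)$. By Proposition~\ref{entropy}(b), at most $N^{c\Phi_c(s)-c\epsilon+o(1)}$ of these values have entropy less than $\Phi_c(s)-\epsilon$. Since $c\Phi_c(s)=s-1+c$, there are at most $N^{s-c\epsilon+o(1)}$ exceptions.

Now let $c>1$. It suffices to prove the theorem with an error $O_c(\epsilon)$ in place of $\epsilon$. Use the parameters of Section 4, with $Q$ a power of $a$, and count exceptions in $J_K$.

Let $n\in J_K$ satisfy $H_l^a(n)\leq s$, and read its blocks $x_i$ as base-$a$ strings of length $K\log_aQ$. Let $s_i$ be $H_l(x_i)$ rounded up to a multiple of $1/K$. By Proposition~\ref{entropy}(a), the mean of the $s_i$ is at most $s+o(1)$. The integers of $J_K$ with a given vector $(s_i)$ form a box. By Proposition~\ref{entropy}(b), the integers under consideration are thus covered by at most $(K+1)^m=N^{o(1)}$ boxes, each of size at most $N^{s+o(1)}$.

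Discard the boxes with fewer than $N^{s-\epsilon}$ elements, and apply Proposition~\ref{box}, with window length $l'$, to the others. Apart from $N^{s-\min\{\epsilon,\delta_0\}+o(1)}$ exceptions, each $n$ satisfies \eqref{digits} for a uniform box $\Pi'$ with $|\Pi'|\geq N^{s-3\epsilon}$. An active level contributes a factor at most $Q$ to $|\Pi'|$, and any other level contributes at most $2\leq Q^\epsilon$. So the proportion of active levels is at least $s-4\epsilon$, and
\[
|E(\Pi')|\geq s-5\epsilon.
\]

If $c$ is an integer, Lemma~\ref{sums}(a) with $k=c$ gives $|\cP(\Pi')\cap[0,c]|\geq cs-O_c(\epsilon)$. Then \eqref{digits} gives $H_{l'}^b(f(n))\geq s-O_c(\epsilon)$, as required.

If $c$ is not an integer, apply Lemma~\ref{sums}(b) for $2\leq k\leq r$. Passing from $[r-1,r]$ to $[r-1,c]$ loses measure at most $r-c$. So \eqref{phi2} and \eqref{digits} give
\begin{equation}\label{lowerpart}
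(c-1)H_{l'}(W_{(1,c]}(n))\geq c\,\Phi_c(s)-s-O_c(\epsilon).
\end{equation}
The string $W_{[0,1]}(n)$ confines $f(n)$ to $O(1)$ intervals of length $O(N^{c-1})$. Since $f'\gg N^{c-1}$ on $[Q^{-m}N,N]$, it leaves $O(1)$ choices for $n$. By Proposition~\ref{entropy}(b), we have $H_{l'}(W_{[0,1]}(n))\geq s-\epsilon$ apart from $N^{s-\epsilon+o(1)}$ further exceptions. Adding this to \eqref{lowerpart} and using Proposition~\ref{entropy}(a) gives $H_{l'}^b(f(n))\geq\Phi_c(s)-O_c(\epsilon)$.
\end{proof}

The saving $\delta$ does not depend on the window lengths. This allows us to pass to finite-state dimension, and to admit sets that are only nearly tight.

\begin{theorem}\label{stable}
For every base $a$ and all $c,\epsilon>0$ there is $\delta>0$ such that the following hold for every infinite $A\subseteq\N$, every pseudo-polynomial $f$ of degree $c$, and every base $b$.
\begin{enumerate}[(a)]
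\item If $\Dim_{FS}(\CE_a(A))\leq\dim_\zeta(A)+\delta$, then
\[\dim_{FS}(\CE_b(f(A)))\geq\Phi_c(\dim_\zeta(A))-\epsilon.\]
\item If $\Dim_{FS}(\CE_a(A))\leq\Dim_\zeta(A)+\delta$, then
\[\Dim_{FS}(\CE_b(f(A)))\geq\Phi_c(\Dim_\zeta(A))-\epsilon.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta$ be the saving that Theorem~\ref{counting} gives for $\epsilon/2$, and put $\delta=\epsilon\eta/12$. Let $\alpha=\dim_\zeta(A)$ in (a) and $\alpha=\Dim_\zeta(A)$ in (b). We may assume $\alpha>0$. Let $X\to\infty$ with $|A_X|\geq X^{\alpha-o(1)}$, through all integers in (a) and through a subsequence in (b). Choose $n\in A_X$ as in Proposition~\ref{average}.

By the hypothesis and Proposition~\ref{average}(a), applied to the identity function in base $a$, there is $l$ with
\[
\E\,H_l^a(n)\leq\alpha+2\delta+o(1).
\]
By Propositions~\ref{entropy}(b) and \ref{average}(b), we have $H_l^a(n)\geq\alpha-\delta$ with probability $1-o(1)$. Put $s=\min\{1,\alpha+\eta/2\}$. Markov's inequality gives
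\[
\Pr[H_l^a(n)>s]\leq\frac{3\delta}{\eta/2}+o(1)=\frac\epsilon2+o(1).
\]

Fix any $l'$. The exceptional set in Theorem~\ref{counting} has at most $X^{\alpha-\eta/2}$ elements, so it has probability $o(1)$. Since $\Phi_c(s)\geq\Phi_c(\alpha)$, it follows that
\[
\E\,H_{l'}^b(f(n))\geq\Phi_c(\alpha)-\epsilon-o(1).
\]
Parts (a) and (c) of Proposition~\ref{average} finish the proof.
\end{proof}

Letting $\epsilon\to0$ gives the result announced in the introduction.

\begin{corollary}\label{main}
Let $A$ be tight of dimension $s$ in some base. Then for every base $b$ and every pseudo-polynomial $f$ of degree $c$,
\[
\dim_{FS}(\CE_b(f(A)))\geq\Phi_c(s).
\]
In particular, this dimension is at least $s$ when $f$ is a polynomial, and $\CE_b(f(A))$ is normal whenever $\dim_\zeta(A)=1$.
\end{corollary}

We next show that $\Phi_c$ cannot be improved when $c$ is rational.

\begin{proposition}\label{sharp}
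Let $c>0$ be rational and $f(x)=x^c$. For every $b\geq2$ and $s\in[0,1]$ there is a set $A$, tight of dimension $s$ in base $b$, with
\[
\dim_{FS}(\CE_b(f(A)))=\Dim_{FS}(\CE_b(f(A)))=\Phi_c(s).
\]
\end{proposition}
\begin{proof}
For $s=1$ take $A=\N$. Let $s<1$. By Corollary~\ref{main}, we need only verify tightness and the upper bound. In both constructions below, each word is negligible in length compared with the words before it, so it suffices to examine the windows within a long word.

If $c$ is an integer, we pad with zeros as in \cite{clanin}. Take
\[
A=\{ub^{L-\lceil sL\rceil}:\ L\geq1,\ b^{\lceil sL\rceil}\leq u<b^{\lceil sL\rceil+1}\}.
\]
Then $\dim_\zeta(A)=s$. For $n\in A$, both $\sigma_b(n)$ and $\sigma_b(n^c)$ end in a run of zeros occupying a proportion at least $1-s-o(1)$ of the word. By Proposition~\ref{entropy}(c), both concatenations have strong dimension at most $s$.

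If $c$ is not an integer, take
\[
A=\{b^L+x:\ L\geq1,\ cL\in\Z,\ 0\leq x<b^{sL}\}.
\]
This set is tight of dimension $s$, because of the run of zeros after the leading digit. Let $D$ be a common denominator of the numbers $\binom ci$ with $0\leq i\leq c$. For $n=b^L+x\in A$, a position $p$, and $z=c-p/L$,
\[
b^{-p}\lfloor n^c\rfloor=\sum_{i\geq0}\binom cix^ib^{(z-i)L}+O(b^{-p}).
\]
Suppose that $k-1\leq z\leq\min\{c,k(1-s)\}-L^{-1/2}$ for some $k\geq1$. The terms with $i<k$ lie in $D^{-1}\Z$, and everything else totals $O(b^{-\sqrt L})$. For fixed $l$ and large $L$, the $l$ digits following position $p$ therefore belong to a fixed set of at most $2D$ strings. By \eqref{phi2}, such positions form a proportion $1-\Phi_c(s)-o(1)$ of the word. Proposition~\ref{entropy}(c) gives the upper bound.
\end{proof}

\section{Integers with Restricted Digits}

The sets in Proposition~\ref{sharp} have long stretches of digits with no branching. When the branching is spread throughout the digits, the dimension rises all the way to 1. A language $\cL\subseteq\Sigma_a^*$ is \emph{substring-closed} if it contains every contiguous substring of each of its members. Its \emph{entropy} is $h=\lim_nn^{-1}\log_a|\cL\cap\Sigma_a^n|$.

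\begin{theorem}\label{normal}
Let $\cL\subseteq\Sigma_a^*$ be substring-closed with entropy $h>0$. Suppose that $\sigma_a(n)\in\cL$ for all $n\in A$, and that $\dim_\zeta(A)=h$. Then $\CE_b(f(A))$ is normal for every base $b$ and every pseudo-polynomial $f$ of degree $c\neq1$.
\end{theorem}
\begin{proof}
Fix a small $\epsilon>0$. Use the parameters of Section 4, with $Q=a^R$ so large that $|\cL\cap\Sigma_a^R|\leq Q^{h+\epsilon}$. Let $\Pi_i$ be the set of $i$th blocks of the elements of $A\cap J_K$. The resulting box $\Pi$ contains $A\cap J_K$ and has at most $N^{h+o(1)}$ elements. At each level other than the top $m$, it uses at most $Q^{h+\epsilon}$ digits.

If $|\Pi|<N^{h-\epsilon}$, count all its elements as exceptions. Otherwise apply Proposition~\ref{box}. Let $\rho$ be the proportion of active levels in one of the resulting boxes $\Pi'$. Then
\[
h-3\epsilon\leq\log_N|\Pi'|\leq(h+\epsilon)\rho+\epsilon+o(1),
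\]
so $|E(\Pi')|\geq1-7\epsilon/h$ for large $K$. By Lemma~\ref{sums}(a) with $k=r$, the set $\cP(\Pi')$ covers $[0,r]$, and hence $[0,c]$, up to measure $O_c(\epsilon/h)$.

By \eqref{digits}, and summing over $K$, there is $\delta>0$ such that for each $l$ and all large $X$, we have $H_l^b(f(n))\geq1-O_c(\epsilon/h)$ for all but $X^{h-\delta}$ elements of $A_X$. Proposition~\ref{average} gives $\dim_{FS}(\CE_b(f(A)))\geq1-O_c(\epsilon/h)$, and $\epsilon$ is arbitrary.
\end{proof}

The case $f(x)=x$, $b=a$, $h<1$ shows that degree 1 must be excluded. As an example, Maynard \cite{maynard} proved that the number of primes up to $X$ with no decimal digit 7 has order $X^{\log9/\log10}/\log X$. So the concatenation of their squares, of their cubes, or of the integer parts of their $\pi$th powers is normal, in whichever base it is written.

\section{Squares of Arbitrary Sets}

For $f(x)=x^2$, tightness is unnecessary. The proof adapts the bisection argument of Pollack and Vandehey \cite{pollack}, with the point of division depending on $n$.

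\begin{proposition}\label{squares}
Let $f(x)=x^2$. For every infinite $A\subseteq\N$ and every base $b$,
\[
\dim_{FS}(\CE_b(f(A)))\geq\dim_\zeta(A),\qquad\Dim_{FS}(\CE_b(f(A)))\geq\Dim_\zeta(A).
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{average}, it suffices to show that at most $b^{sL+o(L)}$ integers $n\in[b^{L-1},b^L)$ satisfy $H_l^b(n^2)\leq s$. Write $n=gu$, where $\gcd(u,b)=1$ and every prime factor of $g$ divides $b$. There are $L^{O(1)}$ choices of $g$; fix one. Write $n^2$ with $2L$ digits as $W_1W_0$, where $W_0$ has length $w=L+\lfloor\log_bg\rfloor$.

The string $W_1$ confines $n^2$ to an interval of length $b^w\leq gb^L$. The squares of distinct multiples of $g$ in our range differ by at least $2gb^{L-1}$. So $W_1$ leaves $O(1)$ choices for $n$.

The string $W_0$ determines $u^2$ modulo $q=b^w/\gcd(b^w,g^2)\geq b^{L-1}/g$. Every prime factor of $q$ divides $b$, so a unit modulo $q$ has $O(1)$ square roots. Since $u<bq$, the string $W_0$ also leaves $O(1)$ choices for $n$.

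By Proposition~\ref{entropy}(a), one of the two strings satisfies $|W_i|H_l(W_i)\leq sL+o(L)$. Proposition~\ref{entropy}(b) now gives the count.
\end{proof}

\section{Future Work}

The main remaining question is whether $\dim_{FS}(\CE_b(f(A)))\geq\dim_\zeta(A)$ holds for every set $A$ and every nonconstant polynomial $f$ that is positive on $[1,\infty)$. Our method needs $A$ to be large inside a box, and we do not know the answer for $x^3$ or for quadratics with irrational coefficients. It would also be of interest to decide whether $\Phi_c$ is optimal for irrational $c$, and to find the optimal bound on tight sets for an individual polynomial that is not a monomial.

\appendix
\section{Proof of Lemma \ref{sums}}

Pollard's theorem \cite{pollard} states that for a prime $p$, sets $U,V\subseteq\Z/p\Z$, and an integer $1\leq t\leq\min\{|U|,|V|\}$,
\[
\sum_x\min\{t,\,1_U*1_V(x)\}\geq t\min\{p,\,|U|+|V|-t\}.
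\]
Letting $p\to\infty$ gives the same inequality for finite unions of arcs in the circle $\R/\mu\Z$ and real $0<t\leq\min\{|U|,|V|\}$, with an integral in place of the sum and $\mu$ in place of $p$. The points where $1_U*1_V<t^2$ contribute at most $\mu t^2$ to the integral. Hence
\begin{equation}\label{pollardeq}
|\{1_U*1_V\geq t^2\}|\geq\min\{\mu,\,|U|+|V|\}-(1+\mu)t.
\end{equation}

\begin{lemma}\label{circle}
For $r\geq2$ and $0<\eta<1$ there is $0<\tau_0\leq1$ with the following property. If $0<\mu\leq r$, if $V\subseteq[0,\mu]$ is a finite union of intervals, and if $2\leq k\leq r$, then the image of $\cP_k(V,\tau_0)$ in $\R/\mu\Z$ has measure at least $\min\{\mu,k|V|\}-\eta$.
\end{lemma}
\begin{proof}
We may assume $|V|\geq\eta/r$. Put $t=\eta/(r^2(1+r))$. In the circle, define $V_1=V$ and $V_{i+1}=\{1_{V_i}*1_V\geq t^2\}$. By induction and \eqref{pollardeq},
\[
|V_i|\geq\min\{\mu,i|V|\}-(i-1)(1+\mu)t\geq t\qquad(i\leq r).
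\]
On $V_k$, the $k$-fold circular convolution of $1_V$ is at least $t^{2k-2}$. Its value at a point is the sum of the values of the real convolution at no more than $k+1$ lifts. So $\tau_0=t^{2r}/(r+1)$ suffices.
\end{proof}

For part (b) of Lemma~\ref{sums} we reduce modulo a large element of the set, as in \cite{dixmier}. The additional point is to choose this element so that adding it repeatedly preserves popularity.

\begin{proof}[Proof of Lemma~\ref{sums}]
Put
\[
I=\lceil2r^2/\epsilon\rceil,\qquad k_0=r+I,\qquad\eta=\frac\epsilon{4k_0},\qquad\rho=\frac{\eta^2}{k_0^2}.
\]
Take $\tau_0$ from Lemma~\ref{circle}, and let $\tau=\tau_0\rho^I$. Part (a) follows from Lemma~\ref{circle} with $V=E$ and $\mu=r$.

For (b), we may assume $|E|\geq\epsilon/r$. Define $R_0=\cP_k(E,\tau_0)$ and $R_{i+1}=\{1_{R_i}*1_E\geq\rho\}$. By induction, $1_E^{*(k+i)}\geq\tau_0\rho^i$ on $R_i$, so
\[
R_i\subseteq\cP_{k+i}(E,\tau)\qquad(0\leq i\leq I).
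\]
For $i<I$, the function $1_{R_i}*1_E$ is supported in $[0,k_0]$, and therefore
\[
\int_E|(R_i+\mu)\setminus R_{i+1}|\,d\mu=\int_{\R\setminus R_{i+1}}1_{R_i}*1_E\leq k_0\rho.
\]
By Markov's inequality, the set $E'$ of $\mu\in E$ with $\sum_{i<I}|(R_i+\mu)\setminus R_{i+1}|\leq\eta$ satisfies $|E\setminus E'|\leq\eta$. For each $\mu\in E'$,
\begin{equation}\label{translates}
|(R_0+i\mu)\setminus R_i|\leq\eta\qquad(1\leq i\leq I).
\end{equation}

Choose $\mu\in E'$ within $\eta$ of $\sup E'$, and put $V=E\cap[0,\mu]$. Then
\[
1\geq\mu\geq|V|\geq|E|-2\eta\geq\epsilon/(2r).
\]
Let $\Omega=\cP_k(V,\tau_0)+\mu\Z$. By Lemma~\ref{circle}, $\Omega$ has measure at least $\min\{\mu,k|V|\}-\eta$ in each period. The interval $(k-1,k]$ contains a full period and is covered by at most $I$ periods. Using the first fact if $k|V|\leq\mu$ and the second otherwise, we obtain
\[
|\Omega\cap(k-1,k]|\geq\min\{1,k|V|\}-I\eta.
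\]

Each point of $\Omega\cap(k-1,k]$ has the form $z+i\mu$ with $i\in\Z$ and $z\in\cP_k(V,\tau_0)\subseteq R_0\cap[0,k\mu]$. Here $i\geq0$, since otherwise $z+i\mu\leq(k-1)\mu\leq k-1$. Also $i\leq k/\mu\leq I$. Thus \eqref{translates} gives
\[
\Big|[k-1,k]\cap\bigcup_{i=0}^IR_i\Big|\geq\min\{1,k|E|\}-2r\eta-2I\eta\geq\min\{1,k|E|\}-\epsilon.\qedhere
\]
\end{proof}

\end{document}
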